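# The Complexity of η-Monotone Variational-like Inequalities in Hilbert Space

Claude

*Autonomous unpublished manuscript*

We consider variational-like inequalities and inclusions governed by an η-monotone sum of a Lipschitz map and a multifunction with a computable resolvent. The kernel η is assumed to be skew, δ-strongly monotone and τ-Lipschitz, with no restriction on the size of τ/δ. When a solution exists, our algorithm reaches residual ε in $O(\varepsilon^{-a})$ steps, independently of the dimension. In high dimension, every algorithm that learns the map and the kernel by evaluating them needs at least of the order of $\varepsilon^{-b}$ evaluations, where $b=\pi/(2\arcsin(\delta/\tau))$ and $b\le a\le 1.29\,b$. For affine equations the degree $b$ is exact. Applications to complementarity and saddle point problems are given.

## 1. Introduction

Let $S$ be a subset of a real Hilbert space $H$, and let $F:H\to H$ and $\eta:S\times S\to H$ be two maps. The variational-like inequality asks for $\bar x\in S$ such that

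$$\langle F(\bar x),\eta(x,\bar x)\rangle\ge 0\qquad\text{for all } x\in S. \tag{1}$$

Parida and Sen [1] introduced this problem for multifunctions in $R^n$. They also called a multifunction $T$ *η-monotone* if

$$\langle y,\eta(u,x)\rangle+\langle v,\eta(x,u)\rangle\le 0\qquad\text{for } y\in T(x),\ v\in T(u).$$

Their solutions come from Kakutani's theorem, under a convexity condition on the kernel η. We ask whether η-monotonicity allows a solution to be computed, and at what cost.

We work with a more general problem. Given a multifunction $V$ with domain in $S$, find $\bar x$ and $\bar y\in V(\bar x)$ such that

$$F(\bar x)+\bar y=0. \tag{2}$$

The choice $V(u)=\{v:\langle v,\eta(x,u)\rangle\le0\text{ for all }x\in S\}$ gives (1). Throughout, η satisfies the assumptions customary for (2) (see [2–4]):

$$\eta(x,u)=-\eta(u,x),\qquad \langle\eta(x,u),x-u\rangle\ge\delta\|x-u\|^2,\qquad \|\eta(x,u)\|\le\tau\|x-u\|, \tag{3}$$

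with $0<\delta<\tau$. We put $\kappa=\tau/\delta$. The limiting case $\kappa=1$ is ordinary monotonicity. We say that $T$ is η-monotone *with modulus* $\mu\ge0$ if $\langle y-v,\eta(x,u)\rangle\ge\mu\|x-u\|^2$ whenever $y\in T(x)$, $v\in T(u)$. For $\mu=0$ this is the definition above.

The resolvent methods of [2–4] rest on the contraction principle. The resolvent of $V$ is only κ-Lipschitz, so they typically need $F$ to be $L$-Lipschitz and strongly monotone in the ordinary sense, with modulus above $L\sqrt{1-\kappa^{-2}}$. The auxiliary principle of [5] places algebraic conditions on η; see also the survey [6]. The rates of [7] concern minimization and require solving equations in η. Methods for cohypomonotone and semimonotone operators [8–10] use a single quadratic inequality, and they do not cover the present class.

The usual iterations can in fact diverge. Let $\gamma=\arcsin(1/\kappa)$. In the complex plane, $F(x)=te^{i(\pi-\gamma)}x$ is η-monotone for $\eta(x,u)=e^{i(\pi/2-\gamma)}(x-u)$. For any fixed step size and small $t>0$, the proximal point and extragradient iterations both move away from the solution.

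To describe our results, put $K=\kappa+\sqrt{\kappa^2-1}$, $\sigma=3-2\sqrt2$, and

$$a=\frac{\operatorname{artanh}\sigma}{\operatorname{artanh}(\sigma/K)},\qquad b=\frac{\arctan 1}{\arctan(1/K)}=\frac{\pi}{2\gamma}. \tag{4}$$

Both numbers equal 1 at $K=1$, and differentiation gives $2/\pi\le db/dK\le\pi/4$ and $1\le da/dK\le1.03$. Also $a\le1.01K$ and $b\ge\pi K/4$. Hence

$$1+0.63(K-1)\le b\le a\le 1+1.03(K-1),\qquad a\le1.29\,b. \tag{5}$$

Section 2 contains the main results, Theorems 1 and 2. Suppose that $F$ is Lipschitz, $F+V$ is η-monotone, and the resolvent of $V$ is available. Then a solvable problem (2) can be solved to residual ε in $O(\varepsilon^{-a})$ steps. If the modulus is positive, a solution exists and the convergence is linear. The algorithm never evaluates η.

In Section 3 we prove that no dimension-free bound has degree below $b$, even for randomized algorithms that may evaluate η. By (5), the best degree therefore exceeds the classical value 1 (see [11]) by an amount comparable to $\sqrt{\kappa^2-1}$. For affine equations it is exactly $b$. We also show that, among classes of bi-Lipschitz maps defined by quadratic inequalities, η-monotonicity of $F$ or $-F$ is necessary for any dimension-free algorithm to exist. Section 4 treats (1), complementarity problems and saddle points.

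Two limitations should be noted. For nonlinear problems we locate the best degree in $[b,a]$ but do not determine it. Also, the lower bound counts evaluations of η, so a particular kernel known in closed form may permit a faster method.

## 2. An Algorithm for η-Monotone Inclusions

The kernel enters the analysis only through the following lemma.

**Lemma 1.** (a) *If $T$ is η-monotone with modulus $\mu\ge0$, then for $y\in T(x)$, $v\in T(u)$ and $\lambda\ge0$,*

$$\|y-v+\lambda(x-u)\|\ge\Big(\frac\mu\tau+\frac\lambda\kappa\Big)\|x-u\|. \tag{6}$$

(b) *Conversely, let $G:H\to H$ satisfy (6) with $\mu=0$. Then $G$ is η-monotone for a kernel with $\tau=1$, $\delta=1/\kappa$, whose value at $(x,u)$ is determined by $x-u$ and $G(x)-G(u)$. This kernel is continuous if $G$ is continuous and injective.*

*Proof.* For (a), take the inner product of $y-v+\lambda(x-u)$ with $\eta(x,u)$ and use (3).

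For (b), let $x\ne u$, and let $P$ be the point of least norm on the ray

$$\{x-u+t(G(x)-G(u)):t\ge0\}.$$

By (6), $\|P\|\ge\|x-u\|/\kappa$. Minimality gives $\langle P,G(x)-G(u)\rangle\ge0$ and $\langle P,x-u\rangle=\|P\|^2$. Hence $\eta(x,u)=\|x-u\|P/\|P\|$, with $\eta(x,x)=0$, has all the stated properties. ∎

Squaring (6) with $\mu=0$ and optimizing over λ, we also obtain

$$\langle y-v,x-u\rangle\ge-\cos\gamma\,\|y-v\|\,\|x-u\|. \tag{7}$$

For the rest of this section we suppose that

(i) $F:H\to H$ is $L$-Lipschitz, with $L>0$;

(ii) $T=F+V$ is η-monotone;

(iii) for $h>0$ and $z\in H$, a point $x$ with $z\in x+hV(x)$ exists and can be computed.

Only one value of $h$ will be used. A *step* consists of one such resolvent computation and two evaluations of $F$.

For $0<l<m$, define a quadratic form on $H\times H$ by

$$q_{l,m}(\xi,\zeta)=\langle\zeta+l\xi,\zeta+m\xi\rangle=\Big\|\zeta+\frac{l+m}2\xi\Big\|^2-\Big(\frac{m-l}2\Big)^2\|\xi\|^2 .$$

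An *$(l,m)$-solver* is a procedure that assigns to every $p\in H\times H$ a point $g$ of the graph of $T$ such that

$$q_{l,m}(g-p)\le0 .$$

This is a relative error criterion of the kind used by Solodov and Svaiter [12]. By the triangle inequality, an $(l,m)$-solver is also an $(l',m)$-solver for $0<l'<l$. Likewise, $q_{l,m}(\xi,\zeta)\le0$ implies $\|\zeta\|\le m\|\xi\|$. Our aim is to make $m$ small.

Put

$$r=\frac{K+1}{K-1},\qquad s=\frac{K+\sigma}{K-\sigma}.$$

Direct calculation gives

$$1<s<r,\qquad r^2=\frac{\kappa+1}{\kappa-1},\qquad s^2=2^{1/a},\qquad \frac{rs-1}{r-s}=\frac{1+\sigma}{1-\sigma}=\sqrt2. \tag{8}$$

With $\lambda=l(1+r^2)/2$, inequality (6) shows that any two points $g,g'$ of the graph satisfy

$$q_{l,r^2l}(g-g')\ge0\qquad\text{for every } l>0. \tag{9}$$

The next lemma builds a better solver from two calls of a given one.

**Lemma 2.** *Let $\mathcal S$ be an $(l,m)$-solver with $m<r^2l$, and put*

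$$t=\frac1{m-l},\qquad c=\frac1{(r^2-1)l}.$$

*Given $p$, compute*

$$g_1=\mathcal S(p),\qquad(\xi,\zeta)=g_1-p,\qquad w=\zeta+l\xi,$$

$$p'=\tfrac12(p+g_1)+(t-c)(-w,\,lw),\qquad g_2=\mathcal S(p').$$

*Then $p\mapsto g_2$ is an $(l,m')$-solver, where $1/(m'-l)=2t-c$.*

*Proof.* Use the linear coordinates $(\xi,w)=(\xi,\zeta+l\xi)$ on $H\times H$, and let

$$\Phi_t(\xi,w)=\langle w,\xi\rangle+t\|w\|^2.$$

The forms $q_{l,m}$, $q_{l,r^2l}$ and $q_{l,m'}$ are positive multiples of $\Phi_t$, $\Phi_c$ and $\Phi_{2t-c}$, respectively. If $g_i-p$ has coordinates $(\xi_i,w_i)$, then $p'-p$ has coordinates $(\frac12\xi_1-(t-c)w_1,\ \frac12w_1)$. We claim that

$$\Phi_{2t-c}(g_2-p)=2\Phi_t(g_2-p')+\tfrac12\Phi_t(g_1-p)-\Phi_c(g_2-g_1). \tag{10}$$

The terms on the right that contain $\xi_1$ or $\xi_2$ are

$$2\langle w_2-\tfrac12w_1,\xi_2-\tfrac12\xi_1\rangle+\tfrac12\langle w_1,\xi_1\rangle-\langle w_2-w_1,\xi_2-\xi_1\rangle=\langle w_2,\xi_2\rangle .$$

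The remaining terms are

$$2(t-c)\langle w_2-\tfrac12w_1,w_1\rangle+2t\|w_2-\tfrac12w_1\|^2+\tfrac t2\|w_1\|^2-c\|w_2-w_1\|^2=(2t-c)\|w_2\|^2 .$$

This proves (10). The first two terms on its right are nonpositive because $\mathcal S$ is a solver, and $\Phi_c(g_2-g_1)\ge0$ by (9). ∎

We now define the algorithm. Let

$$l_k=\frac{2L}{rs-1}\,s^{-2k},\qquad m_k=rs\,l_k,\qquad h=\frac2{l_0+m_0}.$$

The procedure $\mathcal S_0$ is a forward–backward step with the correction of Tseng [13]. It maps $(z,v)$ to $(x,y)$, where

$$z+hv-hF(z)\in x+hV(x),\qquad y=v+\frac{z-x}h+F(x)-F(z).$$

The procedure $\mathcal S_{k+1}$ is obtained from $\mathcal S_k$ by Lemma 2 with $(l,m)=(l_k,m_k)$. Thus $\mathcal S_k$ takes $2^k$ steps, and its coefficients depend only on $L$ and κ. Each level of the recursion uses a different member of the family (9).

**Theorem 1.** *Suppose that (3) and (i)–(iii) hold. Let $x_0\in H$, $N=2^k$, and $(x,y)=\mathcal S_k(x_0,0)$. Then $y\in F(x)+V(x)$ and*

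$$\|y\|\le3\kappa L\,N^{-1/a}\,\|x-x_0\|. \tag{11}$$

*If (2) has a solution $x^*$, then also*

$$\|y\|\le20\kappa^3L\,N^{-1/a}\,\|x^*-x_0\|. \tag{12}$$

*Proof.* We first show that $\mathcal S_k$ is an $(l_k,m_k)$-solver. The output of $\mathcal S_0$ lies in the graph of $T$ and satisfies

$$\|y-v+h^{-1}(x-z)\|=\|F(x)-F(z)\|\le L\|x-z\|. \tag{13}$$

Since $m_0-l_0=2L$, this is the assertion for $k=0$.

The last identity in (8) gives

$$\frac{r^2-r/s}{r/s-1}=2\,\frac{r^2-rs}{rs-1},\qquad\text{that is,}\qquad\frac1{r/s-1}=\frac2{rs-1}-\frac1{r^2-1}.$$

So Lemma 2 turns an $(l_k,m_k)$-solver into an $(l_k,m')$-solver with $m'=(r/s)l_k=m_{k+1}$. As $l_{k+1}<l_k$, the induction is complete.

We have $m_k=m_0N^{-1/a}$ and

$$m_0=\frac{2Lrs}{rs-1}\le\frac{2Lr}{r-1}=(K+1)L\le3\kappa L.$$

This proves (11).

For (12), write $l=l_k$, $m=m_k$, $d=\|x-x_0\|$ and $R=\|x^*-x_0\|$. Applying (7) to $(x,y)$ and $(x^*,0)$ gives

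$$\langle y,x_0-x\rangle\le\|y\|R+\cos\gamma\,\|y\|(R+d)\le\|y\|(2R+d\cos\gamma).$$

The solver inequality therefore yields

$$\begin{aligned}\|y\|^2+lm\,d^2&\le(l+m)\|y\|(2R+d\cos\gamma)\\&\le4mR\|y\|+lm\,d^2+\frac{(l+m)^2\cos^2\gamma}{4lm}\|y\|^2 .\end{aligned}$$

Put $u=\log r$ and $u'=\frac12\log(rs)$. Then

$$\tanh u=\frac1\kappa,\qquad\cos\gamma=\frac1{\cosh u},\qquad\frac{(l+m)^2}{4lm}=\cosh^2u'.$$

Convexity of artanh on $[0,1)$ gives $\log s\le\sigma\log r$. Hence $u'\le0.6u$ and $\sinh u'\le0.6\sinh u$, so that

$$1-\frac{\cosh^2u'}{\cosh^2u}=\frac{\sinh^2u-\sinh^2u'}{\cosh^2u}\ge\frac{0.64}{\kappa^2}.$$

It follows that $\|y\|\le6.25\,\kappa^2m_kR$, which implies (12). ∎

Restarting the algorithm gives existence and linear convergence, with no smallness condition on the constants.

**Theorem 2.** *Let $F$, $V$, η be as in Theorem 1, and let $F+V$ be η-monotone with modulus $\mu>0$. Put $Q=\max\{1,\tau L/\mu\}$. Then (2) has a unique solution $x^*$. For $x_0\in H$ and $0<\varepsilon<1$, a point $x$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ is found in at most*

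$$2\,(40\kappa^3Q)^a\,\lceil\log_2(1/\varepsilon)\rceil$$

*steps.*

*Proof.* Take the least $k$ with $2^k\ge(40\kappa^3Q)^a$, and let $(x_{j+1},y_{j+1})=\mathcal S_k(x_j,0)$. By (11), and by (6) with $\lambda=0$, we have for $j\ge1$

$$\|y_{j+1}\|\le\frac{\mu}{3\tau}\|x_{j+1}-x_j\|\le\frac13\|y_{j+1}-y_j\| .$$

Thus $\|y_{j+1}\|\le\frac12\|y_j\|$. By (6), the $x_j$ form a Cauchy sequence. Let $x^*$ be its limit.

Let $(x,y)=\mathcal S_0(x^*,0)$. Apply (6) to $(x,y)$ and $(x_j,y_j)$, pass to the limit, and use (13). This gives

$$(h\kappa)^{-1}\|x-x^*\|\le\|y+h^{-1}(x-x^*)\|\le L\|x-x^*\| .$$

But $hL=(rs-1)/(rs+1)<1/\kappa$. Hence $x=x^*$ and $y=0$, so $x^*$ solves (2). Uniqueness follows from (6).

Finally, (6) and (12) give

$$\|x_{j+1}-x^*\|\le(\tau/\mu)\|y_{j+1}\|\le\tfrac12\|x_j-x^*\|\qquad\text{for all } j\ge0. \qquad ∎$$

For monotone operators, the inequality $\Phi_t\le0$ is familiar from the analysis of Halpern's iteration [14, 15], and optimal methods have been composed recursively by Yoon and Grimmer [16]. We claim no novelty for Lemma 2 in that limiting case. The existence assertion of Theorem 2, taken alone, can also be obtained by the classical method of continuity.

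## 3. Lower Bounds and the Affine Problem

In this section $S=H$ and $V=0$. An algorithm may be randomized and may choose its evaluation points adaptively, by arbitrary measurable rules. Only evaluations are counted.

For a compact set $Z\subset\mathbb C\setminus\{0\}$, let $\theta_N(Z)$ be the infimum of $\max_Z|p|$ over real polynomials $p$ of degree at most $N+1$ with $p(0)=1$. A real matrix is *of type $Z$* if it is orthogonally similar to a direct sum of multiplications by points of $Z$ on copies of $\mathbb C=R^2$.

The next lemma follows the approach of Nemirovsky [17]. A related reduction for randomized algorithms and symmetric matrices appears in [18].

**Lemma 3.** *Given a nonempty $Z$ as above and $N\ge1$, there is an $n\le4(N+3)^2$ with the following property. Suppose that an algorithm in $R^n$ receives $Ax^*$, forms $N$ products of $A$ with vectors, and returns $x$. Then for some $A$ of type $Z$ and some unit vector $x^*$,*

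$$\mathbb E\|x-x^*\|\ge\theta_N(Z)/\sqrt2 .$$

*Proof.* Write $\theta=\theta_N(Z)$. On the real polynomials of degree at most $N+1$, the functional $p\mapsto\theta p(0)$ is dominated by $\max_Z|p|$. It therefore lies in the convex hull of the functionals $p\mapsto\operatorname{Re}(\omega p(z))$ with $|\omega|=1$ and $z\in Z$. By Carathéodory's theorem, there are $J\le N+3$ points $z_j\in Z$ and weights $\nu_j>0$ of sum 1 such that

$$\sum_j\nu_j|p(z_j)|\ge\theta\qquad\text{whenever } p(0)=1. \tag{14}$$

Identify $R^n$ with $(\mathbb C^{2N+3})^J$. Let $A_0$ multiply the $j$th block by $z_j$, and let $e=(\sqrt{\nu_j}\,e_1)_j$. Put $A=UA_0U^T$ and $x^*=Ue$, where $U$ is a uniformly distributed orthogonal matrix. By Fubini's theorem, it suffices to bound the error of a deterministic algorithm averaged over $U$.

We generate $U$ gradually. At each stage it is known on a subspace $X$, and conditionally it is a uniformly distributed isometry from $X^\perp$ onto $(UX)^\perp$. Initially $X$ is spanned by $A_0e$.

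When the algorithm asks for $Au$, we first reveal $U^Tu$. Its component in $X^\perp$ has known length and uniformly distributed direction. We may generate that direction by projecting a fresh standard Gaussian vector $\xi_i$ onto $X^\perp$, so that $U^Tu\in X+R\xi_i$. We then reveal the image under $U$ of $A_0U^Tu$, which answers the query. For the output $x$ we perform only the first of these two operations.

Let $E_j$ be the complex span of the $j$th blocks of $\xi_1,\dots,\xi_{N+1}$. The subspace $E=\bigoplus_jE_j$ is invariant under $A_0$. By induction on the queries,

$$U^Tx\in\operatorname{span}\{A_0e,\dots,A_0^{N+1}e\}+E .$$

Thus $U^T(x^*-x)\in p(A_0)e+E$ for some real $p$ of degree at most $N+1$ with $p(0)=1$. Let $d_j$ be the distance from $e_1$ to $E_j$. By (14) and the Cauchy–Schwarz inequality,

$$\|x-x^*\|^2\ge\sum_j\nu_j|p(z_j)|^2d_j^2\ge\theta^2\Big(\sum_j\nu_jd_j^{-2}\Big)^{-1}.$$

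Each $d_j^2$ has the beta distribution with parameters $N+2$ and $N+1$, so $\mathbb E\,d_j^{-2}=2$. Jensen's inequality finishes the proof. ∎

We apply the lemma inside the sector

$$\Sigma_\gamma=\{z:|\arg z|\le\pi-\gamma\}\cup\{0\}.$$

Every $z\in\Sigma_\gamma$ satisfies $|z+\lambda|\ge\lambda\sin\gamma=\lambda/\kappa$ for $\lambda\ge0$.

**Theorem 3.** *Let $\kappa>1$, $N\ge1$ and $0<t\le1$. There is an $n\le4(N+3)^2$ such that, for every algorithm making at most $N$ evaluations of $F$ and η in total, there are an affine map $F:R^n\to R^n$ and a continuous kernel η with the following properties.*

(a) *η satisfies (3) with $\tau=1$, $\delta=1/\kappa$.*

(b) *$F$ is 3-Lipschitz and η-monotone with modulus $t/(2\kappa)$, and its zero $x^*$ has norm 1.*

(c) *The output $x$ satisfies*

$$\mathbb E\|x-x^*\|\ge\frac{(1-t^b)^{N+1}}{\sqrt2},\qquad\|F(x)\|\ge\frac t\kappa\|x-x^*\| .$$

*Proof.* Let $\alpha=1/b=2\gamma/\pi$, and put

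$$\psi(w)=\frac{(1-w)^\alpha}{w},\qquad Z=\{t-\psi(w):|w|=1\}.$$

For $0<\omega<2\pi$,

$$-\psi(e^{i\omega})=(2\sin\tfrac\omega2)^\alpha\,e^{i(\pi-\omega)(1-\alpha/2)}\in\Sigma_\gamma .$$

Hence $Z\subset t+\Sigma_\gamma$, and $t/\kappa\le|z|\le3$ on $Z$.

There is a $w_0\in(0,1)$ with $\psi(w_0)=t$, and $1-w_0=(tw_0)^b\le t^b$. Let $p$ have degree at most $N+1$ and $p(0)=1$. The function $w^{N+1}p(t-\psi(w))$ is holomorphic in the unit disc and continuous on its closure. Its value at $w_0$ is $w_0^{N+1}$. By the maximum principle,

$$\theta_N(Z)\ge(1-t^b)^{N+1}.$$

For $A$ of type $Z$, let $F(x)=A(x-x^*)$. The matrix $A-tI$ satisfies (6) with $\mu=0$. This gives the second inequality in (c). It also shows that $G=A-\frac t2I$ is invertible and satisfies (6) with $\mu=0$.

Let η be the kernel that Lemma 1(b) associates with $G$. Then (a) and (b) hold. Once $Ax^*$ is known, each evaluation of $F$ or of η can be simulated by one product with $A$. Lemma 3 now gives the first inequality in (c). ∎

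The following corollary should be compared with Theorems 1 and 2. Here $x_0=0$.

**Corollary 1.** (a) *For every algorithm making $N$ evaluations, one of the problems in Theorem 3 has*

$$\mathbb E\|F(x)\|\ge\frac{L\|x^*-x_0\|}{17\kappa}\,(N+1)^{-1/b}.$$

(b) *Let $Q\ge12\kappa$. Suppose that $N$ evaluations guarantee $\mathbb E\|x-x^*\|\le\varepsilon\|x_0-x^*\|$, in every dimension, for all problems of Theorem 2 with these values of κ and $Q$. Then*

$$N+1\ge\frac12\Big(\frac Q{6\kappa}\Big)^b\log\frac1{2\varepsilon}.$$

*Proof.* For (a), take $t=(2N+2)^{-1/b}$, so that $(1-t^b)^{N+1}\ge\frac12$, and recall that $L=3$. For (b), take $t=6\kappa/Q\le\frac12$ and use $1-t^b\ge\exp(-2t^b)$. ∎

For affine equations these bounds are attained. The exponent is the one suggested by the potential theory of polynomial iterations [19, 20]. We give a direct proof, which does not require normality.

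**Theorem 4.** *Let η satisfy (3), and let $F:H\to H$ be affine, $L$-Lipschitz and η-monotone, with a zero $x^*$. Starting from any $x_0$, one can use $N\ge1$ evaluations of $F$ to find $x$ with*

$$\|F(x)\|\le C_\kappa L\,N^{-1/b}\,\|x^*-x_0\| .$$

*Proof.* We may take $L=1$. Let $A$ be the linear part of $F$, and let $\alpha=1/b$. All constants below depend only on κ.

It suffices to find a real polynomial $P$ of degree at most $N$, independent of $A$, with

$$P(0)=1,\qquad\|AP(A)\|\le CN^{-\alpha}.$$

Indeed, write $P(z)=1+zP_1(z)$. The point $x=x_0+P_1(A)F(x_0)$ costs $N$ evaluations and satisfies $F(x)=AP(A)(x_0-x^*)$.

Inequality (6) extends to the complexification of $H$. The operator $A+\lambda$ is invertible for $\lambda>1$. By (6) and continuity it is invertible for all $\lambda>0$, with inverse of norm at most $\kappa/\lambda$.

Let $z\neq0$ and $|\arg z|<\gamma$. The line through $z$ perpendicular to the nearer of the rays $\arg=\pm\gamma$ meets the positive axis at a point λ with

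$$\lambda/\kappa-|z-\lambda|=|z|\sin(\gamma-|\arg z|).$$

A Neumann series gives

$$\|z(A+z)^{-1}\|\le1/\sin(\gamma-|\arg z|). \tag{15}$$

For $|z|\ge2$ the same norm is at most 2, whatever the argument of $z$.

Consider $\varphi(w)=\Lambda(1-w)^\alpha e^{w-1}/w$ on the unit disc, with $\Lambda>0$. Near $w=1$ we have $e^{w-1}/w=1+O(|1-w|^2)$. Moreover,

$$\frac\pi2-|\arg(1-w)|\ge\cos\arg(1-w)=\frac{1-|w|^2}{2|1-w|}+\frac{|1-w|}2 .$$

So there is a $c>0$ such that

$$\gamma-|\arg\varphi(w)|\ge\frac{\alpha(1-|w|)}{2|1-w|}\qquad\text{for }|1-w|\le c.$$

Choose Λ so that $|\varphi|\ge2$ on the rest of the disc. By (15), $W(w)=(I+A/\varphi(w))^{-1}$ is holomorphic in the disc, and

$$\|W(w)\|\le C\,\frac{|1-w|}{1-|w|}.$$

Let $P(A)$ be the coefficient of $w^N$ in $(1-w)^{-4}W(w)$, divided by $\binom{N+3}3$. The function $1/\varphi$ has real Taylor coefficients and vanishes at 0. Hence $P$ is a real polynomial of degree at most $N$ with $P(0)=1$.

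On the circle $|w|=N/(N+1)$, the identity $AW=\varphi\,(I-W)$ gives $\|AW\|\le CN|1-w|^{1+\alpha}$. Cauchy's formula on this circle yields

$$\|AP(A)\|\le CN^{-2}\int|1-w|^{\alpha-3}\,|dw|\le CN^{-\alpha}. \qquad ∎$$

If the modulus is positive, restarting gives $O_\kappa(Q^b\log(1/\varepsilon))$ evaluations for affine equations and $\varepsilon\le\frac14$. This matches Corollary 1(b).

Our next result shows how far η-monotonicity reaches. Let $\mathcal Q$ be any family of forms

$$q(\xi,\zeta)=c_1\|\xi\|^2+c_2\langle\xi,\zeta\rangle+c_3\|\zeta\|^2$$

that contains $L^2\|\xi\|^2-\|\zeta\|^2$ and $\|\zeta\|^2-\nu^2\|\xi\|^2$ for some $L,\nu>0$. Let $\mathcal F$ be the class of all maps $F:R^n\to R^n$, for all $n$, such that

$$q(x-u,F(x)-F(u))\ge0\qquad\text{for all }x,u\text{ and all }q\in\mathcal Q.$$

Strong monotonicity, cocoercivity, cohypomonotonicity and semimonotonicity are all conditions of this form.

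**Theorem 5.** *Exactly one of the following holds.*

(a) *There are $\kappa>1$, $\mu>0$ and a sign such that, for every $F\in\mathcal F$, the map $\pm F$ is η-monotone with modulus μ for some kernel with $\tau=1$, $\delta=1/\kappa$. In this case $O(\log(1/\varepsilon))$ evaluations reduce the distance to the zero of $F$ by the factor ε, in every dimension.*

(b) *For every $N$ there is a dimension in which every algorithm making $N$ evaluations has expected error at least $1/\sqrt2$ on some affine $F\in\mathcal F$ whose zero has norm 1.*

*Proof.* By Theorem 2 the alternatives exclude each other. We use the scaled relative graph of [21]. The set

$$Z=\{z\in\mathbb C:q(1,z)\ge0\text{ for all }q\in\mathcal Q\}$$

is compact and omits 0. For $F\in\mathcal F$ and $x\ne u$, the pair $(x-u,F(x)-F(u))$ is similar to $(1,z)$ for some $z\in Z$.

*Case 1: $Z$ misses one of the two real half-axes.* After a change of sign, $Z$ misses the negative one. By compactness, $Z\subset t+\Sigma_\gamma$ for some $t>0$ and $\gamma\in(0,\pi/2)$. Then $F-tI$ satisfies (6) with $\kappa=1/\sin\gamma$ and modulus 0. Lemma 1(b) gives (a) with $\mu=t/\kappa$.

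*Case 2: $Z$ contains real points $z_-<0<z_+$.* Let Γ be the circle with diameter $[z_-,z_+]$. On Γ, each $q(1,z)$ is an affine function of $\operatorname{Re}z$, so $\Gamma\subset Z$. Hence every affine map whose linear part is of type Γ belongs to $\mathcal F$. Since Γ surrounds 0, the maximum principle gives $\theta_N(\Gamma)=1$. Lemma 3 gives (b). ∎

## 4. Applications

Let $S$ be closed and convex, with metric projection Π and normal cone $\mathcal N_S$. Call η *tangent* to $S$ if

$$\langle v,\eta(x,u)\rangle\le0\qquad\text{for all }x,u\in S,\ v\in\mathcal N_S(u).$$

This holds, for example, when $u+\eta(x,u)\in S$ for all $x,u\in S$. For such a kernel $\mathcal N_S$ is η-monotone, and its resolvent is Π. A Lipschitz map $F$ on $S$ extends to $H$ as $F\circ\Pi$. With $V=\mathcal N_S$, the algorithm then uses only values of $F$ on $S$ and ordinary projections.

**Corollary 2.** *Let $S$ be nonempty, closed and convex, with finite diameter $R$. Let η satisfy (3) and be tangent to $S$, and let $F:S\to H$ be $L$-Lipschitz and η-monotone. Then $N=2^k$ steps produce $\bar x\in S$ such that*

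$$\langle F(\bar x),\eta(x,\bar x)\rangle\ge-3\kappa\tau LR^2N^{-1/a}\qquad\text{for all }x\in S .$$

*Proof.* Apply Theorem 1 with $x_0\in S$, and let $(\bar x,y)$ be the output. Since $y-F(\bar x)\in\mathcal N_S(\bar x)$, tangency gives

$$\langle F(\bar x),\eta(x,\bar x)\rangle\ge\langle y,\eta(x,\bar x)\rangle\ge-\tau R\|y\|.$$

Now use (11). ∎

Consider next the complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad\langle F(x),x\rangle=0. \tag{16}$$

Let $\chi>0$, and write $\pi_i=(x_i-u_i)(F_i(x)-F_i(u))$. Extending the matrix class of [22], one calls $F:R^n_+\to R^n$ a *$P_*(\chi)$ map* if

$$(1+4\chi)\sum_{\pi_i>0}\pi_i+\sum_{\pi_i<0}\pi_i\ge0\qquad\text{for all }x,u\ge0 .$$

These problems are usually treated by interior point methods, which solve linear systems and have iteration bounds that depend on $n$. The following result needs neither derivatives nor linear systems.

**Theorem 6.** *Let $F$ be an $L$-Lipschitz $P_*(\chi)$ map, let (16) have a solution $x^*$, and let $x_0\in R^n$. Then $N=2^k$ steps produce $x\ge0$ with*

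$$\|\min\{x,F(x)\}\|\le C_\chi L\,\|x^*-x_0\|\,N^{-1/a},\qquad a\le1.01\sqrt{1+4\chi},$$

*where $C_\chi$ does not depend on $n$.*

*Proof.* Put $d=1+4\chi$. For $x\ne u$, let $D$ be the diagonal matrix with $D_{ii}=d$ if $\pi_i>0$ and $D_{ii}=1$ otherwise. With $\xi=x-u$, define

$$\eta(x,u)=\|\xi\|\,D\xi/\|D\xi\|,\qquad\eta(x,x)=0.$$

This kernel is skew and tangent to $R^n_+$, and $F$ is η-monotone. Since $(D-I)(D-dI)=0$,

$$(1+d)\langle D\xi,\xi\rangle=\|D\xi\|^2+d\|\xi\|^2\ge2\sqrt d\,\|D\xi\|\,\|\xi\| .$$

Thus (3) holds with $\kappa=(1+d)/(2\sqrt d)$, that is, with $K=\sqrt d$.

Theorem 1 gives a pair $(x,y)$ satisfying (12) and $x=\Pi(x+y-F(x))$. Therefore

$$\|\min\{x,F(x)\}\|=\|x-\Pi(x-F(x))\|\le\|y\|. \qquad ∎$$

Finally, we return to the saddle point problem of [1, Section 4], for functions that are η-convex in the sense of Hanson [23]. Here neither variable need enter convexly or concavely. We do not claim that the rate is optimal for this subclass.

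**Theorem 7.** *Let $X$ and $Y$ be nonempty bounded closed convex sets in Hilbert spaces, and let $R$ be the diameter of $X\times Y$. Let $\eta_1$ and $\eta_2$ satisfy (3) with the same constants and be tangent to $X$ and $Y$, respectively. Suppose that $f$ has an $L$-Lipschitz gradient on $X\times Y$ and that*

$$f(x',y)-f(x,y)\ge\langle\nabla_xf(x,y),\eta_1(x',x)\rangle,$$

$$f(x,y')-f(x,y)\le\langle\nabla_yf(x,y),\eta_2(y',y)\rangle$$

*for all $x,x'\in X$ and $y,y'\in Y$. Then $N=2^k$ steps produce $(\bar x,\bar y)\in X\times Y$ such that*

$$f(\bar x,y)-f(x,\bar y)\le3\kappa\tau LR^2N^{-1/a}\qquad\text{for all }x\in X,\ y\in Y .$$

*Proof.* Let $F=(\nabla_xf,-\nabla_yf)$ and $\eta=(\eta_1,\eta_2)$. Then η satisfies (3) and is tangent to $X\times Y$. The hypotheses give

$$\langle F(x,y),\eta((x',y'),(x,y))\rangle\le f(x',y)-f(x,y') .$$

The right side changes sign when the two points are interchanged, so $F$ is η-monotone. The same inequality, applied at the point given by Corollary 2, proves the assertion. ∎
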